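# A convexified stabilized SQP method: superlinear convergence at possibly critical multipliers under a sharp second-order condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Fernández and Solodov proved that stabilized sequential quadratic programming (sSQP), and its extension to variational problems, converges superlinearly near a multiplier satisfying the second-order sufficient condition, with no constraint qualification. We add to the subproblem one convex quadratic term, computed from the individual constraint Hessians and the usual data, and adjust the stabilization parameter. With the same smoothness, we prove local primal-dual Q-superlinear convergence under a weaker hypothesis: each direction that makes the reference multiplier critical has positive curvature for some other multiplier. This covers all noncritical multipliers, without strict complementarity. It also covers all multipliers, critical or not, when second-order sufficiency holds with a multiplier depending on the direction. Near the solution the subproblems are strongly monotone. The hypothesis is sharp in the following sense: if it fails, the primal solution is nonisolated for some analytic problem with the same second-order data. Under the Fritz John form of second-order sufficiency, an initialization with a sufficiently small tolerance also removes the assumption that Lagrange multipliers exist.

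**Keywords** Stabilized sequential quadratic programming · Karush-Kuhn-Tucker system · variational problem · critical multiplier · superlinear convergence · error bound

**Mathematics Subject Classification** 90C30 · 90C33 · 65K05

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ and $g:\mathbb R^n\to\mathbb R^m$, and let $\mathcal T(x;D)$ be the tangent cone at $x$ to $D=\{x\mid g(x)\le0\}$. We are concerned with the variational problem

$$\text{find } x\in D \quad\text{such that}\quad \langle F(x),u\rangle\ge0\quad\forall\,u\in\mathcal T(x;D). \tag{1}$$

Throughout the paper, near the point $\bar x$ of interest,

$$F \text{ is of class } C^1 \text{ and } g \text{ is of class } C^2. \tag{2}$$

The Karush-Kuhn-Tucker (KKT) system of (1) is

$$\Psi(x,\mu):=F(x)+g'(x)^\top\mu=0,\qquad 0\le\mu\perp g(x)\le0. \tag{3}$$

The choice $F=f'$ corresponds to minimizing $f$ over $D$. No constraint qualification will be imposed, so an equality constraint can be entered as two inequalities.

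Let $(\bar x,\bar\mu)$ solve (3), and let $\mathcal M$ be the set of all multipliers associated with $\bar x$. Put

$$\mathcal I=\{i\mid g_i(\bar x)=0\},\quad \mathcal I_+=\{i\mid\bar\mu_i>0\},\quad \mathcal I_0=\mathcal I\setminus\mathcal I_+,\quad \bar G=g'(\bar x),\quad H(\nu)=\Psi'_x(\bar x,\nu).$$

The critical cone is

$$\mathcal C=\{u\mid\langle F(\bar x),u\rangle=0,\ \bar G_{\mathcal I}u\le0\}=\{u\mid \bar G_{\mathcal I_+}u=0,\ \bar G_{\mathcal I_0}u\le0\}. \tag{4}$$

The second description is valid whichever element of $\mathcal M$ is taken as $\bar\mu$.

Stabilized SQP was proposed by Wright [22] for problems in which $\mathcal M$ is not a singleton. In the variational form due to Fernández and Solodov [7], it passes from $(x,\mu)$ to a solution $(y,\lambda)$ of

$$\begin{aligned}&0=F(x)+\Psi'_x(x,\mu)(y-x)+g'(x)^\top\lambda,\\ &0\le\lambda\perp g(x)+g'(x)(y-x)-\sigma(\lambda-\mu)\le0.\end{aligned} \tag{5}$$

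The stabilization parameter $\sigma$ is the natural residual

$$r(x,\mu)=\big\|\big(\Psi(x,\mu),\ \min\{-g(x),\mu\}\big)\big\|. \tag{6}$$

Hager [14] and Fischer [8] analyzed sSQP under the strong second-order sufficient condition. The main result of Fernández and Solodov [7, Theorem 5] requires only the second-order condition (SOC)

$$\langle H(\bar\mu)u,u\rangle>0\quad\forall\,u\in\mathcal C\setminus\{0\}. \tag{7}$$

It states that, from any starting point near $(\bar x,\bar\mu)$ with nonnegative dual part, suitably localized solutions of (5) exist and converge superlinearly to a point of $\{\bar x\}\times\mathcal M$.

Later work has centered on the cone

$$\mathcal D(\bar\mu)=\{u\mid \mathcal C\ni u\perp H(\bar\mu)u\in\mathcal C^*\}, \tag{8}$$

where $\mathcal C^*$ is the positive dual of $\mathcal C$. The multiplier $\bar\mu$ is *noncritical* if $\mathcal D(\bar\mu)=\{0\}$, and *critical* otherwise. Noncriticality follows from (7), and it holds exactly when $r$ provides a local Lipschitzian bound on the distance to $\{\bar x\}\times\mathcal M$ [18].

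Izmailov and Solodov [18] showed that noncriticality can replace (7) for equality constraints, but that with inequalities the subproblems may be unsolvable. Hang and Sarabi [15] extended the theory to piecewise linear-quadratic composite problems under second-order sufficiency, and to polyhedral ones under noncriticality and a relative interior condition. Wu, Wang and Hu [23] obtained a primal Q-quadratic rate by correcting the multipliers, under (7) or, for equality constraints, under noncriticality. A version of sSQP with convex subproblems is studied in [13]. For the LP-Newton method and related schemes, noncriticality alone suffices [9]. These results concern noncritical multipliers. Critical ones tend to attract Newton-type iterates and slow them down [19], and techniques for steering dual iterates away from them are developed in [10].

A different way to relax (7) is to let the multiplier depend on the direction. We call the result the general second-order condition (GSOC):

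$$\forall\,u\in\mathcal C\setminus\{0\}\quad\exists\,\nu\in\mathcal M:\quad\langle H(\nu)u,u\rangle>0. \tag{9}$$

In optimization under the Mangasarian-Fromovitz constraint qualification (MFCQ), (9) is equivalent to quadratic growth [4]. In that setting Anitescu proved that $\bar x$ is an isolated stationary point [1]. He also obtained superlinear convergence with subproblems that have quadratic, possibly nonconvex, constraints [2].

Our hypothesis is the restricted second-order condition (RSOC) at $(\bar x,\bar\mu)$:

$$\forall\,u\in\mathcal D(\bar\mu)\setminus\{0\}\quad\exists\,\nu\in\mathcal M:\quad\langle H(\nu)u,u\rangle>0. \tag{10}$$

It holds vacuously at a noncritical multiplier. Under (9), and in particular if just one multiplier satisfies (7), it holds at every multiplier.

We add a monotone affine term to the first line of (5) and enlarge $\sigma$. Under (2) and (10), the resulting method has the convergence properties asserted in [7, Theorem 5] (Theorem 3). Its subproblems near $(\bar x,\bar\mu)$ have exactly one solution, so no localization is needed, and there are no parameters to tune. We also show that (10) is the weakest condition on second-order data under which a method that stops at solutions of (3) can be guaranteed to converge to $\bar x$ from all points near $(\bar x,\bar\mu)$ (Theorem 4). Finally, under the Fritz John version of (9) and with a sufficiently small initial tolerance, neither a dual starting point nor the existence of multipliers is needed (Theorem 5).

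The iteration (5) itself does not have these properties. In Example 1, MFCQ and (9) hold, yet (5) is unsolvable at points arbitrarily close to every element of $\{\bar x\}\times\mathcal M$. The price of the modification is additional linear algebra and access to the individual Hessians $g_i''$. As in [7], our Q-rates refer to the primal-dual sequence.

Several ingredients have earlier sources. Index sets are estimated by the technique of Facchinei, Fischer and Kanzow [5]. Using the rank deficiency of a Jacobian as an extra equation is the idea of deflation [20]. In degenerate optimization, the closest construction we know is that of Izmailov and Solodov [17], who combine approximate projectors with second derivatives of the constraints. Conditions with direction-dependent multipliers, akin to (10), and square-root estimates occur in the stability theory of [3, 11, 12]. What the present analysis adds is that a square-root bound is just enough for projectors regularized by $r$ itself. This gives a Lipschitzian error bound at critical multipliers satisfying (10), with no rank determination.

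Section 2 defines the iteration and lists three properties on which its analysis rests. Section 3 derives from them the solvability of subproblems and the estimates for one step. Section 4 verifies the three properties, including the error bound. Section 5 contains the convergence theorem, the examples, the converse, and the case without multipliers.

We use the following notation. Vectors carry the Euclidean norm and matrices the Frobenius norm, while $\|\cdot\|_2$ is the spectral norm and $I$ is the identity. An index set used as a subscript selects rows. The derivative of a matrix function $A$ at $x$ in the direction $u$ is $A'(x)[u]$. For a pair $(x,\mu)$, we let $\hat\mu$ be the projection of $\mu$ onto $\mathcal M$, and write

$$e=x-\bar x,\qquad \delta=\delta(x,\mu)=\|e\|+\|\mu-\hat\mu\|,\qquad r=r(x,\mu).$$

"Near $(\bar x,\bar\mu)$" means for all $(x,\mu)\in\mathbb R^n\times\mathbb R^m_+$ in a sufficiently small neighborhood of that point. The positive constants $c$ and $\gamma$, and those implicit in $O(\cdot)$, do not depend on $(x,\mu)$ and may change from line to line. Finally,

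$$\omega(t)=t+\max_{\|z-\bar x\|\le t}\Big(\|F'(z)-F'(\bar x)\|+\sum_{i=1}^m\|g_i''(z)-g_i''(\bar x)\|\Big).$$

By (2), $\omega(t)\to0$ as $t\to0$. If $F'$ and $g''$ are Lipschitz-continuous near $\bar x$, then $\omega(t)=O(t)$.

## 2 The convexified iteration

Let $(x,\mu)\in\mathbb R^n\times\mathbb R^m_+$ be the current iterate. If $r=0$, the method stops. Otherwise, form the index sets

$$\mathcal A=\{i\mid g_i(x)\ge-r^{1/3}\},\qquad \mathcal S=\{i\mid\mu_i\ge r^{1/3}\},$$

and the matrix functions

$$A_1(\cdot)=g'_{\mathcal A}(\cdot)^\top,\qquad A_2(\cdot)=\big[\,F(\cdot)\ \ \ g'_{\mathcal S}(\cdot)^\top\big].$$

For $j=1,2$, define the regularized projectors

$$P_j=r\big(rI+A_j(x)A_j(x)^\top\big)^{-1},\qquad Q_j=r\big(rI+A_j(x)^\top A_j(x)\big)^{-1}. \tag{11}$$

Define a vector $b$ and a matrix $B$ by

$$b+Bd=\begin{bmatrix} g_{\mathcal A}(x)+g'_{\mathcal A}(x)d\\ P_1\big(A_1(x)+A_1'(x)[d]\big)Q_1\\ P_2\big(A_2(x)+A_2'(x)[d]\big)Q_2\end{bmatrix},\qquad d\in\mathbb R^n, \tag{12}$$

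where the matrix blocks are read as vectors and empty blocks are omitted. The first block asks the active constraints to vanish at $x+d$. The other two ask the same of the small singular values of $A_1$ and $A_2$.

We call (12) the *full variant*. In the *reduced variant* the third block is omitted, so that only the constraint functions are linearized in (12).

Set

$$\sigma=r+\|b\|, \tag{13}$$

and let $\rho$ be the first of the numbers $1,2,4,\dots$ such that

$$\langle\Psi'_x(x,\mu)u,u\rangle+\rho\|Bu\|^2\ge\rho^{-1}\|u\|^2\quad\forall\,u\in\mathbb R^n. \tag{14}$$

The existence of $\rho$ is part of what we prove. The next iterate is the solution $(y,\lambda)$ of

$$\begin{aligned}&0=F(x)+\Psi'_x(x,\mu)(y-x)+\rho B^\top\big(b+B(y-x)\big)+g'(x)^\top\lambda,\\ &0\le\lambda\perp g(x)+g'(x)(y-x)-\sigma(\lambda-\mu)\le0.\end{aligned} \tag{15}$$

When $F=f'$, this is the optimality system, with $d=y-x$, of the strongly convex quadratic program

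$$\begin{aligned}\min_{d,\lambda}\quad&\langle f'(x),d\rangle+\tfrac12\langle\Psi'_x(x,\mu)d,d\rangle+\tfrac\sigma2\|\lambda\|^2+\tfrac\rho2\|b+Bd\|^2\\ \text{s.t.}\quad& g(x)+g'(x)d-\sigma(\lambda-\mu)\le0.\end{aligned}$$

Without the last term of the objective, it is the sSQP subproblem.

The analysis uses the following properties, required near $(\bar x,\bar\mu)$ whenever $r>0$.

**(P1) Consistency of the added term:** $\ \|B\|\le c$ and $\|b-Be\|\le c\,\omega(\delta)\delta$.

**(P2) Uniform positivity:** $\ \langle\Psi'_x(x,\mu)u,u\rangle+c\|Bu\|^2\ge\gamma\|u\|^2$ for all $u\in\mathbb R^n$.

**(P3) Error bound:** $\ \gamma\delta\le\sigma\le c\delta$.

We shall verify them under the following assumption.

**Assumption A** Condition (2) holds and $\bar\mu\in\mathcal M$. Moreover, either RSOC (10) holds and the full variant is used, or GSOC (9) holds and either variant is used.

Assumption A implies (10) in both cases.

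## 3 Solvability of subproblems

For $p\in\mathbb R^n$, let

$$\mathcal M_p=\{\nu\in\mathbb R^m_+\mid \bar G^\top\nu=p,\ \ \nu_i=0\ \ \forall\,i\notin\mathcal I\},$$

so that $\mathcal M=\mathcal M_{-F(\bar x)}$. We need the following case of Hoffman's theorem [16].

**Lemma 1** *There is $c>0$ such that, for every $p$ with $\mathcal M_p\neq\emptyset$ and every $\nu\in\mathbb R^m_+$,*

$$\operatorname{dist}(\nu,\mathcal M_p)\le c\Big(\|\bar G^\top\nu-p\|+\sum_{i\notin\mathcal I}\nu_i\Big).$$

**Theorem 1** *Suppose that (2) and (P1)–(P3) hold. Then near $(\bar x,\bar\mu)$, whenever $r>0$, the number $\rho$ exists and is uniformly bounded, and (15) has exactly one solution $(y,\lambda)$. This solution satisfies*

$$\|(y,\lambda)-(x,\mu)\|\le c\delta,\qquad \delta(y,\lambda)\le c\,\omega(\delta)\delta. \tag{16}$$

*Proof* With the constants of (P2), every $\rho\ge\max\{c,1/\gamma\}$ satisfies (14). Hence $\rho$ exists and is bounded. The matrix $W=\Psi'_x(x,\mu)+\rho B^\top B$ therefore satisfies

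$$\|W\|\le c,\qquad \langle Wu,u\rangle\ge\gamma\|u\|^2\quad\forall\,u\in\mathbb R^n.$$

Consider the variational inequality with the strongly monotone affine mapping

$$(y,\lambda)\mapsto\big(F(x)+\rho B^\top b+W(y-x),\ \sigma\lambda\big)$$

on the nonempty polyhedron $\{(y,\lambda)\mid g(x)+g'(x)(y-x)-\sigma(\lambda-\mu)\le0\}$. It has exactly one solution [6, Theorem 2.3.3]. Since $\sigma>0$, the multiplier in its KKT system equals $\lambda$, and that system reduces to (15). This proves existence and uniqueness.

Put $\varepsilon=\omega(\delta)\delta$, so that $\delta^2\le\varepsilon\le c\delta$. Write

$$G=g'(x),\quad u=y-\bar x,\quad v=\lambda-\hat\mu,\quad z=g(x)+G(y-x)-\sigma(\lambda-\mu).$$

Since $\Psi(\bar x,\hat\mu)=0$ and $\|\mu-\hat\mu\|\le\delta$, we have $\Psi(x,\hat\mu)-\Psi'_x(x,\mu)e=O(\varepsilon)$. The first line of (15) and (P1) then give

$$Wu+G^\top v=-\Psi(x,\hat\mu)+\Psi'_x(x,\mu)e-\rho B^\top(b-Be)=O(\varepsilon). \tag{17}$$

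Both $g(x)-Ge-g(\bar x)$ and $\sigma(\mu-\hat\mu)$ are $O(\delta^2)$, so

$$z-g(\bar x)=Gu-\sigma v+O(\delta^2). \tag{18}$$

By complementarity,

$$\langle\lambda-\nu,\ z-g(\bar x)\rangle=-\langle\lambda,g(\bar x)\rangle-\langle\nu,z\rangle\ge0\quad\forall\,\nu\in\mathcal M. \tag{19}$$

We begin with a rough estimate. Relations (18) and (19), with $\nu=\hat\mu$, yield $\langle v,Gu\rangle\ge\sigma\|v\|^2-c\delta^2\|v\|$. Multiplying (17) by $u$, we get

$$\gamma\|u\|^2+\sigma\|v\|^2\le c\varepsilon\|u\|+c\delta^2\|v\|.$$

By Young's inequality and (P3), the left-hand side is at most $c(\varepsilon^2+\delta^4/\sigma)\le c\delta^2$. Thus

$$\|u\|\le c\delta,\qquad\|v\|\le c\sqrt\delta.$$

Now (18) shows that $z_i<0$, and hence $\lambda_i=0$, for $i\notin\mathcal I$. Also, (17) and $G-\bar G=O(\delta)$ give $\|\bar G^\top v\|\le c\delta$.

We next improve the bound on $v$. For $p=\bar G^\top\lambda$, the set $\mathcal M_p$ contains $\lambda$. Lemma 1, applied to $\hat\mu$, provides $\mu'\in\mathcal M_p$ with

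$$\|\mu'-\hat\mu\|\le c\|\bar G^\top v\|\le c\delta.$$

The vector $\xi=\lambda-\mu'$ satisfies

$$\bar G^\top\xi=0,\qquad\langle\xi,g(\bar x)\rangle=0,\qquad\langle\xi,z\rangle=-\langle\mu',z\rangle\ge0.$$

Since $(G-\bar G)u$ and $\sigma(v-\xi)$ are $O(\delta^2)$, relation (18) can be written as

$$z-g(\bar x)=\bar Gu-\sigma\xi+O(\delta^2).$$

Multiplying by $\xi$ gives $\sigma\|\xi\|^2\le c\delta^2\|\xi\|$. By (P3), $\|\xi\|\le c\delta$. Therefore $\|v\|\le c\delta$, and the first estimate in (16) follows.

With these bounds, (17) and (18) become

$$Wu+\bar G^\top v=O(\varepsilon),\qquad z-g(\bar x)=\bar Gu+O(\varepsilon). \tag{20}$$

Let $\hat\lambda$ be the projection of $\lambda$ onto $\mathcal M$. Then $\bar G^\top(\lambda-\hat\lambda)=\bar G^\top v$, and Lemma 1 gives

$$\|\lambda-\hat\lambda\|\le c\|\bar G^\top v\|\le c(\|u\|+\varepsilon). \tag{21}$$

From (19) with $\nu=\hat\lambda$ and the second relation in (20), we obtain $\langle\bar G^\top v,u\rangle\ge-c\varepsilon\|\lambda-\hat\lambda\|$. Multiplying the first relation in (20) by $u$, we conclude that

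$$\gamma\|u\|^2\le c\varepsilon(\|u\|+\varepsilon).$$

Hence $\|u\|\le c\varepsilon$. Together with (21), this proves the second estimate in (16). □

## 4 An error bound for KKT systems at possibly critical multipliers

We first record what holds without any second-order condition.

**Lemma 2** *Under (2), near $(\bar x,\bar\mu)$ we have*

$$r\le c\delta,\qquad \mu_i\le r\quad\forall\,i\notin\mathcal I,\qquad \delta\le c(\|e\|+r).$$

*Proof* The function $r$ is locally Lipschitz-continuous and vanishes at $(\bar x,\hat\mu)$, which gives the first inequality. For $i\notin\mathcal I$ we have $\mu_i=\min\{-g_i(x),\mu_i\}\le r$. The last inequality follows from Lemma 1, because $\|\bar G^\top\mu+F(\bar x)\|=\|\Psi(\bar x,\mu)\|\le r+c\|e\|$. □

At a critical multiplier the estimate $\delta\le cr$ fails. Under RSOC, a square-root estimate survives.

**Proposition 1** *Suppose that (2) and RSOC (10) hold. Then $\delta^2\le cr$ near $(\bar x,\bar\mu)$.*

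*Proof* By Lemma 2, it is enough to prove that $\|e\|^2\le cr$. If this is false, there are $(x^k,\mu^k)\to(\bar x,\bar\mu)$ with $\mu^k\ge0$ such that

$$t_k=\|x^k-\bar x\|>0,\qquad r_k=r(x^k,\mu^k)=o(t_k^2),\qquad (x^k-\bar x)/t_k\to u\ne0.$$

By (6), for every $i$ we have $g_i(x^k)\le r_k$, and

$$|g_i(x^k)|\le r_k\quad\text{or}\quad\mu_i^k\le r_k. \tag{22}$$

For large $k$, the first alternative holds if $i\in\mathcal I_+$, and the second holds if $i\notin\mathcal I$. Dividing by $t_k$, we obtain $\bar G_{\mathcal I}u\le0$ and $\bar G_{\mathcal I_+}u=0$. Thus $u\in\mathcal C$.

Fix $v\in\mathcal C$. Expanding $\Psi(x^k,\mu^k)=\Psi(x^k,\bar\mu)+g'(x^k)^\top(\mu^k-\bar\mu)$, whose norm is at most $r_k$, gives

$$t_k\langle H(\bar\mu)u,v\rangle+\sum_{i\in\mathcal I_0}\mu_i^k(\bar Gv)_i=o(t_k). \tag{23}$$

Here the terms with $i\in\mathcal I_+$ vanish, and those with $i\notin\mathcal I$ are $O(r_k)$. The sum in (23) is nonpositive, so $H(\bar\mu)u\in\mathcal C^*$.

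Now take $v=u$. If $i\in\mathcal I_0$ and $(\bar Gu)_i<0$, then the first alternative in (22) fails for large $k$, so $\mu_i^k\le r_k$. The sum in (23) is therefore $o(t_k)$, and $\langle H(\bar\mu)u,u\rangle=0$. We have shown that $u\in\mathcal D(\bar\mu)\setminus\{0\}$.

Fix $\nu\in\mathcal M$. The function $\langle\nu-\bar\mu,g(\cdot)\rangle$ and its gradient vanish at $\bar x$, and its Hessian there is $H(\nu)-H(\bar\mu)$. Its value at $x^k$ is at most a constant multiple of $r_k$, because $\nu\ge0$, all $g_i(x^k)\le r_k$, and $|g_i(x^k)|\le r_k$ on $\mathcal I_+$. Dividing by $t_k^2$ and passing to the limit, we find

$$\langle H(\nu)u,u\rangle\le\langle H(\bar\mu)u,u\rangle=0.$$

Since $\nu\in\mathcal M$ is arbitrary, this contradicts (10). □

**Corollary 1** *Suppose that (2) and RSOC (10) hold. Then near $(\bar x,\bar\mu)$, whenever $r>0$,*

$$\mathcal A=\mathcal I,\qquad\mathcal I_+\subset\mathcal S,\qquad \bar G_{\mathcal S}v=0\quad\forall\,v\in\mathcal C.$$

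*Proof* For $i\in\mathcal I$ and small $r$, Proposition 1 gives $|g_i(x)|\le c\sqrt r\le r^{1/3}$. For $i\notin\mathcal I$, the value $g_i(x)$ stays below a negative constant. For $i\in\mathcal I_+$, the value $\mu_i$ stays above a positive constant. This proves the first two assertions. If $i\in\mathcal S$, then $\hat\mu_i\ge r^{1/3}-c\sqrt r>0$, and the last assertion follows from (4) written for $\hat\mu$. □

Proposition 1 allows $r$ to be of the order of $\|e\|^2$. In that case the matrices (11) need not converge to projectors. The next lemma shows that they still have the two properties we need.

**Lemma 3** *Let $A$ be a $C^1$ matrix function near $\bar x$, and let $\bar A=A(\bar x)$. Let $\bar P$ and $\bar Q$ be the orthogonal projectors onto $\ker\bar A^\top$ and $\ker\bar A$. For each $c_0>0$ there are $c,\gamma>0$ with the following property. If $x$ is close enough to $\bar x$, and $r$ is any positive number with $\|e\|^2\le c_0r$, then the matrices $P,Q$ formed from $A(x)$ and $r$ as in (11) satisfy*

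$$\|P\bar AQ\|\le c(r+\|e\|)^2, \tag{24}$$

$$\|PXQ\|\ge\gamma\|\bar PX\bar Q\|-c(r+\|e\|)\|X\|\quad\text{for all } X \text{ of the size of } \bar A. \tag{25}$$

*Proof* The matrices $P$ and $Q$ are symmetric positive definite, with spectral norm at most one. Moreover, $\|PA(x)A(x)^\top\|_2\le r$, and hence $\|P\bar A\bar A^\top\|_2\le r+c\|e\|$. Since $I-\bar P=\bar A\bar A^\top(\bar A\bar A^\top)^+$, where $+$ denotes the pseudoinverse, we obtain the first of the estimates

$$\|P(I-\bar P)\|_2\le c(r+\|e\|),\qquad\|(I-\bar Q)Q\|_2\le c(r+\|e\|). \tag{26}$$

The second follows in the same way from $A^\top$. As $\bar A=(I-\bar P)\bar A(I-\bar Q)$, these estimates imply (24).

For a unit vector $v\in\ker\bar A^\top$, we have

$$\langle P^{-1}v,v\rangle=1+\|(A(x)-\bar A)^\top v\|^2/r\le\kappa,$$

where $\kappa$ depends only on $c_0$ and a Lipschitz constant of $A$. By the Cauchy-Schwarz inequality, $1\le\langle Pv,v\rangle\langle P^{-1}v,v\rangle$, so $\|Pv\|\ge1/\kappa$. The same bound holds for $Q$ on unit vectors of $\ker\bar A$. Applying these bounds to columns and then to rows gives

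$$\|P\bar PX\bar QQ\|\ge\kappa^{-2}\|\bar PX\bar Q\|.$$

Finally,

$$PXQ-P\bar PX\bar QQ=P(I-\bar P)XQ+P\bar PX(I-\bar Q)Q,$$

and (25) follows from (26). □

**Proposition 2** *Under Assumption A, properties (P1) and (P2) hold.*

*Proof* By Corollary 1, $\mathcal A=\mathcal I$. By Proposition 1, Lemma 3 applies to $A_1$ and $A_2$. Its constants can be taken independent of $\mathcal S$, which has finitely many possible values. Let $\bar A_j$, $\bar P_j$, $\bar Q_j$ be the corresponding matrices.

The bound on $B$ follows from $\|P_j\|_2,\|Q_j\|_2\le1$. The first block of $b-Be$ is $g_{\mathcal I}(x)-g'_{\mathcal I}(x)e=O(\delta^2)$. The other blocks are

$$P_j\big(A_j(x)-A_j'(x)[e]\big)Q_j=P_j\bar A_jQ_j+O(\omega(\delta)\delta).$$

Thus (24) and $r\le c\delta$ give (P1).

To prove (P2), let $\Pi$ be the orthogonal projector onto the linear span of $\mathcal C$. Define a linear map, independent of $(x,\mu)$, by

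$$Lu=\big(\bar G_{\mathcal I}u,\ \ \bar P_1A_1'(\bar x)[u]\bar Q_1,\ \ \Pi H(\bar\mu)u\big),$$

with the third block omitted in the reduced variant. We claim that

$$\|Lu\|\le c\|Bu\|+c\,\omega(\delta)\|u\|\quad\forall\,u\in\mathbb R^n. \tag{27}$$

For the first block, this follows from $g'(x)-\bar G=O(\delta)$. Next, apply (25) with $X=A_j'(\bar x)[u]$, which differs from $A_j'(x)[u]$ by $O(\omega(\delta)\|u\|)$. For each $j$ present in the variant used, this bounds $\|\bar P_jA_j'(\bar x)[u]\bar Q_j\|$ by the right-hand side of (27). That settles the second block.

For the third block, Corollary 1 shows that $\zeta=(1,\bar\mu_{\mathcal S})\in\ker\bar A_2$, that $A_2'(\bar x)[u]\zeta=H(\bar\mu)u$, and that $\mathcal C\subset\ker\bar A_2^\top$. Hence

$$\Pi H(\bar\mu)u=\Pi\,\bar P_2A_2'(\bar x)[u]\bar Q_2\,\zeta,$$

and (27) is proved.

Now let $Lu=0$. Then $u\in\ker\bar A_1^\top\subset\mathcal C$. For $\nu\in\mathcal M$, the vector $\xi=(\nu-\bar\mu)_{\mathcal I}$ lies in $\ker\bar A_1$. Therefore

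$$\langle(H(\nu)-H(\bar\mu))u,u\rangle=\langle A_1'(\bar x)[u]\xi,u\rangle=\langle\bar P_1A_1'(\bar x)[u]\bar Q_1\xi,u\rangle=0. \tag{28}$$

Under GSOC, (28) implies that $\langle H(\bar\mu)u,u\rangle>0$ unless $u=0$. In the full variant, $H(\bar\mu)u$ is orthogonal to $\mathcal C$. Then $u\in\mathcal D(\bar\mu)$ and, by (28), $\langle H(\nu)u,u\rangle=0$ for all $\nu\in\mathcal M$. RSOC now forces $u=0$.

In both cases, $\langle H(\bar\mu)u,u\rangle>0$ on $\ker L\setminus\{0\}$. By compactness of the unit sphere, there are $c,\gamma>0$ such that

$$\langle H(\bar\mu)u,u\rangle+c\|Lu\|^2\ge\gamma\|u\|^2\quad\forall\,u\in\mathbb R^n.$$

Property (P2) follows from this inequality, (27), and the continuity of $\Psi'_x$. □

In the full variant, the proof shows that $B$ is uniformly injective, so (12) by itself is a Gauss-Newton model that locates $\bar x$ to within $O(\omega(\delta)\delta)$. In the reduced variant, $B$ may have a large kernel, on which positivity comes from $\Psi'_x$.

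**Theorem 2** *Under Assumption A, the computable quantity $\sigma$ in (13) satisfies (P3). That is, near $(\bar x,\bar\mu)$ and whenever $r>0$,*

$$\gamma\big(\|x-\bar x\|+\operatorname{dist}(\mu,\mathcal M)\big)\le\sigma\le c\big(\|x-\bar x\|+\operatorname{dist}(\mu,\mathcal M)\big).$$

*Proof* The upper bound follows from Lemma 2 and (P1).

For the lower bound, put $\varepsilon=\omega(\delta)\delta$. By (P1), we have both $\|Be\|\le\sigma+c\varepsilon$ and $\|Be\|\le c\delta$. Hence

$$\|Be\|^2\le c(\sigma+\varepsilon)\delta.$$

Since $\Psi(\bar x,\mu)=\bar G^\top(\mu-\hat\mu)$,

$$\Psi'_x(x,\mu)e=\Psi(x,\mu)-\bar G^\top(\mu-\hat\mu)+O(\varepsilon).$$

The vector $g_{\mathcal I}(x)$ is a block of $b$, so $\|\bar G_{\mathcal I}e\|\le\sigma+c\delta^2$. For $i\notin\mathcal I$, we have $|\mu_i-\hat\mu_i|=\mu_i\le\sigma$. It follows that $|\langle\mu-\hat\mu,\bar Ge\rangle|\le c(\sigma+\varepsilon)\delta$, and therefore

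$$\langle\Psi'_x(x,\mu)e,e\rangle\le c(\sigma+\varepsilon)\delta.$$

Now (P2) with $u=e$ gives $\|e\|^2\le c(\sigma+\varepsilon)\delta$. By Lemma 2, $\delta^2\le c(\|e\|^2+r^2)$ and $r^2\le c\sigma\delta$. Consequently,

$$\delta\le c\sigma+c\,\omega(\delta)\delta.$$

In a small enough neighborhood the last term is at most $\delta/2$, which completes the proof. □

## 5 Convergence results

We can now state the main result.

**Theorem 3** *Let (2) hold, and let $(\bar x,\bar\mu)$ be a solution of (3) satisfying RSOC (10). Then, for every $(x^0,\mu^0)\in\mathbb R^n\times\mathbb R^m_+$ close enough to $(\bar x,\bar\mu)$, the full variant of the method is well defined, and each subproblem (15) has exactly one solution. The iterates either stop at, or converge Q-superlinearly to, a point $(\bar x,\mu^*)$ with $\mu^*\in\mathcal M$. The rate is Q-quadratic if $F'$ and $g''$ are Lipschitz-continuous near $\bar x$.*

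*If GSOC (9) holds, these assertions are valid at every $\bar\mu\in\mathcal M$ and for both variants.*

*Proof* Write $w^k=(x^k,\mu^k)$, $\bar w=(\bar x,\bar\mu)$ and $\delta_k=\delta(w^k)$. By Proposition 2 and Theorem 2, Theorem 1 applies. Fix the constant $c$ in (16). Choose $R>0$ such that, within distance $R$ of $\bar w$, Theorem 1 and Proposition 1 hold and $c\,\omega(\delta)\le1/2$. The rest is the usual argument for nonisolated solutions, as in [8].

We have $\delta(w)\le\sqrt2\,\|w-(\bar x,\nu)\|$ for every $\nu\in\mathcal M$. Suppose that $(1+2\sqrt2\,c)\|w^0-\bar w\|\le R$. By induction, as long as the method has not stopped, (16) gives

$$\mu^{k+1}\ge0,\qquad\delta_{k+1}\le\delta_k/2,\qquad\|w^{k+1}-\bar w\|\le\|w^0-\bar w\|+c\sum_{j=0}^k\delta_j\le R.$$

If the method stops at $w^k$, then $\delta_k=0$ by Proposition 1. Otherwise the steps are summable, and $w^k$ converges to some $w^*\in\{\bar x\}\times\mathcal M$. Furthermore,

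$$\|w^{k+1}-w^*\|\le c\sum_{j>k}\delta_j\le2c\,\delta_{k+1}\le2\sqrt2\,c^2\,\omega(\delta_k)\,\|w^k-w^*\|.$$

Both rates follow from the properties of $\omega$. □

The first example shows that Theorem 3 is false for the unmodified iteration, even under MFCQ and GSOC and with a free choice of $\bar\mu$.

**Example 1** Consider the problem

$$\begin{aligned}\min\quad&x_3+x_1x_2\\ \text{s.t.}\quad&\tfrac12(x_1^2-x_2^2)-x_3\le0,\quad\tfrac12(x_2^2-x_1^2)-x_3\le0,\quad-x_1\le0,\quad-x_2\le0.\end{aligned}$$

MFCQ holds at the solution $\bar x=0$, and

$$\mathcal M=\{\nu\ge0\mid\nu_1+\nu_2=1,\ \nu_3=\nu_4=0\},\qquad\mathcal C=\mathbb R^2_+\times\{0\}.$$

With $a=\nu_1-\nu_2\in[-1,1]$, we have

$$\langle H(\nu)u,u\rangle=a(u_1^2-u_2^2)+2u_1u_2.$$

The values at the first two coordinate vectors are $a$ and $-a$, so no multiplier satisfies (7). The maximum over $a$ is $|u_1^2-u_2^2|+2u_1u_2$, so (9) holds. By Theorem 3, both variants converge quadratically near every point of $\{0\}\times\mathcal M$.

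Now let $a>0$, and consider (5) at $x=0$, $\mu=(\nu_1,\nu_2,0,t)$, where $0<t\le a/(1+a^2)$. Here $\sigma=r=t$. The first line of (5) gives

$$y_1=\frac{a\lambda_3+\lambda_4}{1+a^2},\qquad y_2=\frac{\lambda_3-a\lambda_4}{1+a^2}.$$

The last two complementarity conditions are

$$0\le\lambda_3\perp y_1+t\lambda_3\ge0,\qquad0\le\lambda_4\perp y_2+t(\lambda_4-t)\ge0.$$

The first of these forces $\lambda_3=0$. But then

$$y_2+t(\lambda_4-t)=\Big(t-\frac{a}{1+a^2}\Big)\lambda_4-t^2<0.$$

Thus (5) has no solution at all. The case $a<0$ is symmetric, so such points accumulate at every element of $\{0\}\times\mathcal M$.

**Example 2** The problem in [7, Example 1] is

$$\min\ x_1x_2-x_2^2/2\quad\text{s.t.}\quad x_2^2\le0,\quad-2x_1+x_2\le0,\quad x_1-2x_2\le0.$$

Here $\bar x=0$ and $\mathcal M=\mathbb R_+\times\{0\}\times\{0\}$. The zero multiplier is critical, since $(1,2)\in\mathcal D(0)$. Some of the sSQP runs reported in [7] converge to it at a linear rate. All other multipliers satisfy (7), so (9) holds. Theorem 3 therefore gives quadratic convergence also for starting points near $\bar x$ and the critical multiplier.

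We turn to the necessity of RSOC. A pair $(\tilde F,\tilde g)$ satisfying (2) has *the same second-order data* as $(F,g)$ if $\tilde F,\tilde F',\tilde g,\tilde g',\tilde g''$ agree at $\bar x$ with $F,F',g,g',g''$. Noncriticality and conditions (7), (9) and (10) depend only on these data.

**Theorem 4** *Let (2) hold, and let $(\bar x,\bar\mu)$ be a solution of (3) at which RSOC (10) fails. Then there is a pair $(\tilde F,\tilde g)$, analytic near $\bar x$ and with the same second-order data, whose KKT system has a smooth curve of solutions $(x(t),\mu(t))$, $0\le t\le t_0$, with*

$$(x(0),\mu(0))=(\bar x,\bar\mu),\qquad x'(0)\ne0.$$

*If $F'(\bar x)$ is symmetric, $\tilde F$ can be taken to be a gradient.*

*Proof* Take $u\in\mathcal D(\bar\mu)\setminus\{0\}$ such that $\langle H(\nu)u,u\rangle\le0$ for all $\nu\in\mathcal M$. Put $h_i=\langle g_i''(\bar x)u,u\rangle$. Since $\langle H(\bar\mu)u,u\rangle=0$, the multiplier $\bar\mu$ maximizes $\langle h,\cdot\rangle$ over $\mathcal M$. By linear programming duality, the polyhedron

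$$Z=\{s\in\mathbb R^n\mid(\bar Gs+h)_{\mathcal I_+}=0,\ (\bar Gs+h)_{\mathcal I_0}\le0\}$$

is nonempty. Its recession cone is $\mathcal C$, and $H(\bar\mu)u\in\mathcal C^*$. Hence $\langle H(\bar\mu)u,\cdot\rangle$ attains its minimum over $Z$ at some $s$. The optimality conditions give $\eta\in\mathbb R^m$, vanishing outside $\mathcal I$, such that

$$H(\bar\mu)u+\bar G^\top\eta=0,\qquad\eta_i\ge0\ \text{ and }\ \eta_i(\bar Gs+h)_i=0\quad\forall\,i\in\mathcal I_0. \tag{29}$$

Multiplying the equation in (29) by $u$ gives $\sum_{i\in\mathcal I_0}\eta_i(\bar Gu)_i=0$. All terms of this sum are nonpositive, so each is zero. Define

$$x(t)=\bar x+tu+\tfrac{t^2}2s,\qquad\mu(t)=\bar\mu+t\eta,\qquad q(t)=g(\bar x)+t\bar Gu+\tfrac{t^2}2(\bar Gs+h).$$

The relations above show that

$$0\le\mu(t)\perp q(t)\le0\quad\text{for small } t\ge0. \tag{30}$$

Replace $F$ and $g$ by their Taylor polynomials at $\bar x$, of degrees one and two respectively. The function $t\mapsto\langle u,x(t)-\bar x\rangle$ has an analytic local inverse. Composing this inverse with $y\mapsto\langle u,y-\bar x\rangle$, we get an analytic function $\ell=\ell(y)$ with $\ell(x(t))=t$. Set

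$$\tilde g(y)=g(y)+q(\ell)-g(x(\ell)).$$

Since $q(t)-g(x(t))=O(|t|^3)$, we have $\tilde g(y)-g(y)=O(\|y-\bar x\|^3)$. Also, $\tilde g(x(t))=q(t)$.

By (29), the analytic function $a(t)=F(x(t))+\tilde g'(x(t))^\top\mu(t)$ satisfies $a(0)=a'(0)=0$. Define

$$\varphi(y)=\langle a(\ell),\,y-x(\ell)\rangle+\int_0^{\ell}\langle a(t),x'(t)\rangle\,dt.$$

Its gradient is

$$\varphi'(y)=a(\ell)+\langle a'(\ell),\,y-x(\ell)\rangle\,\ell'(y).$$

Thus $\varphi'(y)=O(\|y-\bar x\|^2)$ and $\varphi'(x(t))=a(t)$.

Let $\tilde F=F-\varphi'$. The pair $(\tilde F,\tilde g)$ has the required second-order data, and $\tilde F(x(t))+\tilde g'(x(t))^\top\mu(t)=0$. Together with (30), this is the KKT system. If $F'(\bar x)$ is symmetric, the affine map $F$ is a gradient, and so is $\tilde F$. □

**Corollary 2** *Let (2) hold and let $(\bar x,\bar\mu)$ solve (3). The following are equivalent.*

*(a) RSOC (10) holds at $(\bar x,\bar\mu)$.*

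*(b) For every problem with the same second-order data, the full variant started near $(\bar x,\bar\mu)$ stops at, or converges Q-superlinearly to, a point of $\{\bar x\}\times\mathcal M$.*

*(c) For every problem with the same second-order data, all solutions of the KKT system near $(\bar x,\bar\mu)$ have primal part $\bar x$.*

*The neighborhoods in (b) and (c) may depend on the problem.*

*Proof* Theorem 3 shows that (a) implies (b). The method stops at once when started at a solution of the KKT system, so (b) implies (c). Theorem 4 shows that (c) implies (a). □

The step from (b) to (c) applies to any method that stops at solutions of (3). Note that the necessity concerns convergence to $\bar x$ for all problems with the given data. It does not exclude fast convergence for an individual problem, or to other nearby solutions.

We finally drop the assumption that multipliers exist. Let $\bar x\in D$, and let $\mathcal M^{FJ}$ be the cone of all $(\nu_0,\nu)\in\mathbb R_+\times\mathbb R^m_+$ such that $\nu_0F(\bar x)+\bar G^\top\nu=0$ and $\nu_i=0$ for $i\notin\mathcal I$. The Fritz John form of (9) requires that, for every $u\ne0$ with $\langle F(\bar x),u\rangle\le0$ and $\bar G_{\mathcal I}u\le0$,

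$$\exists\,(\nu_0,\nu)\in\mathcal M^{FJ}:\qquad\nu_0\langle F'(\bar x)u,u\rangle+\sum_{i=1}^m\nu_i\langle g_i''(\bar x)u,u\rangle>0. \tag{31}$$

In optimization, this is the classical sufficient condition that involves no constraint qualification [4]. It holds, for instance, for $\min\{x\mid x^2\le0\}$, where $\mathcal M=\emptyset$.

Given $x^0$ and a tolerance $\tau>0$, put $\mathcal A_0=\{i\mid g_i(x^0)\ge-\tau\}$. Let $\mu^\tau$ be the solution, and $V$ the optimal value, of

$$\min\ \|\Psi(x^0,\mu)\|^2+\tau^2\|\mu\|^2\quad\text{s.t.}\quad\mu\ge0,\quad\mu_i=0\ \ \forall\,i\notin\mathcal A_0.$$

If $V\le\tau$, start the method at $(x^0,\mu^\tau)$. Otherwise, start it at $(x^0,0)$ on the auxiliary problem in which $F$ is replaced by $0$ and $g$ by $(g_{\mathcal A_0},-g_{\mathcal A_0})$.

**Theorem 5** *Let (2) and the Fritz John condition (31) hold at $\bar x\in D$. There is $\bar\tau>0$ such that the following holds whenever $0<\tau\le\bar\tau$ and $\|x^0-\bar x\|\le\tau^2$. We have $V\le\tau$ if and only if $\mathcal M\neq\emptyset$. In both cases, either variant, initialized as above, stops at or converges Q-superlinearly to a primal-dual point with primal part $\bar x$. The rate is Q-quadratic if $F'$ and $g''$ are Lipschitz-continuous near $\bar x$.*

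*Proof* For small $\tau$ we have $\mathcal A_0=\mathcal I$.

Suppose first that $\mathcal M\ne\emptyset$, and let $\bar\mu$ be its element of least norm. Given $u\in\mathcal C\setminus\{0\}$, take $(\nu_0,\nu)$ from (31). If $\nu_0>0$, the multiplier $\nu/\nu_0$ satisfies the inequality in (9). If $\nu_0=0$, the multiplier $\bar\mu+t\nu$ does so for large $t$. Thus GSOC holds.

Comparing $\mu^\tau$ with $\bar\mu$, we get, for small $\tau$,

$$V\le c\tau^4+\tau^2\|\bar\mu\|^2\le\tau,\qquad\|\mu^\tau\|^2\le\|\bar\mu\|^2+c\tau^2.$$

As $\tau\to0$, with any admissible choice of $x^0$, every accumulation point of $\mu^\tau$ therefore lies in $\mathcal M$ and has norm at most $\|\bar\mu\|$. Hence $\mu^\tau\to\bar\mu$ uniformly in $x^0$, and Theorem 3 applies.

Suppose next that $\mathcal M=\emptyset$. Then $-F(\bar x)$ is at a distance $\kappa>0$ from the closed cone generated by the gradients $g_i'(\bar x)$, $i\in\mathcal I$. If $V\le\tau$, then $\|\mu^\tau\|\le\tau^{-1/2}$, and

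$$\kappa\le\|\Psi(\bar x,\mu^\tau)\|\le\sqrt\tau+c\tau^2(1+\tau^{-1/2}).$$

This is impossible for small $\tau$, so the auxiliary problem is selected.

For that problem, $(\bar x,0)$ solves the KKT system, and the critical cone is $\ker\bar G_{\mathcal I}$. Let $u\ne0$ belong to this subspace. Changing the sign of $u$ if necessary, we may apply (31), and $\nu_0=0$ because $\mathcal M=\emptyset$. Then $(\nu_{\mathcal I},0)$ is a multiplier of the auxiliary problem with positive curvature along $u$. The auxiliary problem thus satisfies GSOC, and Theorem 3 applies at $(\bar x,0)$. □

Unlike Theorem 3, this result involves a tolerance whose admissible size depends on the problem. Some information beyond $x^0$ is unavoidable, as a variant of an example of Robinson [21] shows. Minimize $x^2$ subject to $\pm x^5\sin(1/x)\le0$, with the constraint functions set to zero at the origin. Condition (31) holds at $0$, and it holds vacuously at each feasible point $1/(j\pi)$. These points accumulate at $0$. Hence no method started from $x^0$ alone can attract a full neighborhood of every point satisfying (31) to that point.
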